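# Deconvolution from panel data with spectral gaps: a sharp density threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a variable measured $N\ge2$ times with independent errors whose distributions are unknown. All distributions are identified up to a shift, and can be estimated consistently, if the supports of the $N+1$ characteristic functions have total density greater than 2. For all positive densities with sum at most 2 we construct examples where identification fails. Under bounded first moments we also obtain a polynomial rate, provided that the characteristic functions obey polynomial lower bounds on regular sets whose lower densities sum to more than 2. Here too the constant 2 is best possible.

## 1. Introduction

In a deconvolution problem one tries to recover the distribution of a variable from observations blurred by additive noise. A single measurement says nothing about the frequencies at which the characteristic function of the noise vanishes. Repeated measurements help in two ways. They give access to such frequencies, as exploited by Meister and Neumann [15], and they carry information about the error distribution itself.

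The second fact goes back to Kotlarski [11], who showed that two measurements determine all distributions up to a shift if no characteristic function has a zero. Estimators for such panel data were developed by Horowitz and Markatou [8], Li and Vuong [13] and Hall and Yao [7]. The rates in [13], and the better ones of Comte and Kappus [4] and Kurisu and Otsu [12], require nonvanishing characteristic functions. Neumann [16] looked for minimal conditions on the zero sets. For identically distributed errors he proved identification, and consistency of a minimum distance estimator, under an assumption that admits many zeros but no interval on which the characteristic function of the errors vanishes. Evdokimov and White [5] treated two different error distributions whose characteristic functions have isolated zeros, subject to a condition on a derivative.

Intervals of zeros can be permitted at the price of a tail condition. It suffices that one error has exponential tails [5], or that the variable of interest has sufficiently light tails; see Gassiat, Le Corff and Lehéricy [6] and Capitao-Miniconi, Gassiat and Lehéricy [2]. Another approach through tails is due to Luo [14]. The work on spectral gaps closest to ours concerns the recovery of a function from its higher order correlations, which corresponds to a special case of the panel model. Jaming and Kolountzakis [9] showed that recovery is possible if all gaps are short compared with the zero-free interval around the origin, or if there are arbitrarily long zero-free intervals. Building on Chazan and Weiss [3], they also gave examples of non-uniqueness with compact spectrum.

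In the present paper we determine how large a proportion of the frequencies may be missing when nothing is assumed about tails or about the arrangement of the gaps. Suppose that the supports of the characteristic functions of the errors and of the variable of interest have asymptotic densities $\sigma_\varepsilon$ and $\sigma_X$. We prove that $N$ replications identify both distributions up to a shift whenever
$$N\sigma_\varepsilon+\sigma_X>2, \tag{1.1}$$
and we give a counterexample for every pair of positive densities violating (1.1). Thus Neumann's condition, which forces $\sigma_\varepsilon=1$, can be replaced for $N\ge3$ by $\sigma_\varepsilon>2/N$, and no smaller constant will do. Our results also allow a different error distribution for each measurement. The threshold comes from Kneser's inequality [10] for sumsets in connected groups.

## 2. Assumptions and main results

Let $N\ge2$. The data are
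$$Y_{ij}=X_i+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,N, \tag{2.1}$$
where all $X_i$ and $\varepsilon_{ij}$ are independent and $\varepsilon_{ij}\sim P_j$. For the sake of symmetry, let $P_0$ be the common distribution of the variables $-X_i$. We write $\mathbf P=(P_0,\dots,P_N)$ and denote the characteristic function of $P_j$ by $\varphi_j$. The vector $Z_i=(Y_{i1},\dots,Y_{iN})$ has characteristic function
$$\psi_{\mathbf P}(\omega_1,\dots,\omega_N)=\prod_{j=0}^N\varphi_j(\omega_j),\qquad \omega_0=-(\omega_1+\dots+\omega_N).$$
A common shift of all $P_j$ does not change $\psi_{\mathbf P}$. We therefore use the pseudometric
$$\Delta(\mathbf P,\mathbf Q)=\inf_{c\in\mathbb R}\sum_{j=0}^N d\big(P_j,Q_j(\cdot-c)\big),$$
where $d$ is the Lévy distance. It vanishes exactly when $\mathbf Q$ is a common shift of $\mathbf P$.

The *spectrum* $S_j$ of $P_j$ is the closure of $\{\varphi_j\ne0\}$. Let $|E|$ denote Lebesgue measure and $E^\delta$ the open $\delta$-neighbourhood of $E$. The *total density* of finitely many sets is
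$$D(E_0,\dots,E_N)=\lim_{\delta\downarrow0}\ \lim_{L\to\infty}\ \sup_{x\in\mathbb R}\ \frac1L\sum_{j=0}^N\big|E_j^\delta\cap[x,x+L]\big| .$$
The inner limit exists by subadditivity. Our main assumption is the following.

**(A1)** $D(S_0,\dots,S_N)>2$.

If the asymptotic densities $\sigma_j=\lim_L|S_j\cap[-L,L]|/(2L)$ exist, then $\sigma_0+\dots+\sigma_N>2$ implies (A1). The condition is in fact weaker, since it only concerns some sequence of long intervals. The assumptions of Kotlarski [11] and Neumann [16] both imply $D\ge3$.

**Theorem 2.1.** *Suppose that $\mathbf P$ satisfies (A1), and let $\mathbf Q=(Q_0,\dots,Q_N)$ be any tuple of distributions with $\psi_{\mathbf Q}=\psi_{\mathbf P}$. Then there is a $c\in\mathbb R$ such that $Q_j=P_j(\cdot-c)$ for all $j$.*

The constant 2 cannot be lowered, however the total is divided among the variables.

**Theorem 2.2.** *Let $\sigma_0,\dots,\sigma_N\in(0,1]$ and $\sigma_0+\dots+\sigma_N\le2$. There are tuples $\mathbf P^\theta$, $\theta\in[0,2\pi)$, with the following properties.*

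*(i) $P_j^\theta$ has a smooth density, finite moments of all orders, and spectrum $\mathbb Z+[-\sigma_j/2,\sigma_j/2]$. In particular, $D=\sum_j\sigma_j$. If $\sigma_j=\sigma_k$, then $P_j^\theta=P_k^\theta$.*

*(ii) The distribution of the observations does not depend on $\theta$.*

*(iii) If $\theta\ne\theta'$, then for no $j$ is $P_j^{\theta'}$ a translate of $P_j^\theta$.*

We turn to estimation. Let $\widehat\psi_n$ be the empirical characteristic function of $Z_1,\dots,Z_n$, let $K$ be a continuous positive probability density on $\mathbb R^N$, and let $\delta_n\downarrow0$. Following [16], we choose $\widehat{\mathbf P}_n$ to minimize
$$\rho_n(\mathbf Q)=\int|\psi_{\mathbf Q}-\widehat\psi_n|\,K\,d\omega$$
up to $\delta_n$ over all tuples of distributions.

**Theorem 2.3.** *Under (A1), $\Delta(\widehat{\mathbf P}_n,\mathbf P)\to0$ almost surely. If in addition $P_1=\dots=P_N$, the same holds for the estimator of [16], which imposes $Q_1=\dots=Q_N$ and symmetrizes $\widehat\psi_n$.*

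Neumann [16, Remark 1] noted that rates are difficult to obtain in the presence of zeros. They can be derived from a quantitative form of (A1). We call a set *regular* if it is symmetric, contains 0, and is a union of open intervals whose lengths are bounded away from zero. Fix regular sets $G_0,\dots,G_N$ and constants $\beta\ge0$ and $\gamma,M>0$. Let $\mathcal P$ be the class of tuples satisfying

**(A2)** $\int|x|\,dP_j(x)\le M$ and $|\varphi_j(\omega)|\ge\gamma(1+|\omega|)^{-\beta}$ for all $\omega\in G_j$, $j=0,\dots,N$.

Nothing is required of $\varphi_j$ outside $G_j$. The lower density of $G_j$ is
$$\tau_j=\lim_{L\to\infty}\inf_x|G_j\cap[x,x+L]|/L .$$
Let $\widetilde{\mathbf P}_n$ minimize $\sup_{[-n,n]^N}|\psi_{\mathbf Q}-\widehat\psi_n|$ up to $1/n$ over all tuples. This estimator uses no knowledge of $\mathcal P$. Both estimators can be chosen measurably from a countable dense family.

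**Theorem 2.4.** *(i) If $\tau_0+\dots+\tau_N>2$, then for every $r<1/(4\beta+4)$,*
$$\sup_{\mathbf P\in\mathcal P}\ \Pr\nolimits_{\mathbf P}\big(\Delta(\widetilde{\mathbf P}_n,\mathbf P)>n^{-r}\big)\longrightarrow0 .$$

*(ii) Let $\tau_0,\dots,\tau_N\in(0,1)$ have sum less than 2, and let $G_j=\mathbb Z+(-\tau_j/2,\tau_j/2)$. There are $\gamma,M,c>0$ such that, for every $\beta\ge0$, every $n$ and every estimator $\mathbf P_n^*$,*
$$\sup_{\mathbf P\in\mathcal P}\ \Pr\nolimits_{\mathbf P}\big(\Delta(\mathbf P_n^*,\mathbf P)>c\big)\ge\tfrac12 .$$
*This remains true if the supremum is restricted to tuples whose characteristic functions have no zeros.*

**Remark 1.** (i) *Standard error distributions.* The discrete uniform, arcsine, uniform and symmetric triangular distributions have characteristic functions with zeros. Deleting small neighbourhoods of the zeros gives (A2) with $\beta=0,\frac12,1,2$, respectively, and with $\tau_j$ as close to 1 as we wish. For $N\ge3$ we may then take $G_0=(-\frac1{2M},\frac1{2M})$ and $\gamma\le\frac12$. The rate in Theorem 2.4(i) thus holds uniformly over all $X$ with $E|X|\le M$.

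(ii) *Higher order correlations.* If all $P_j$ have the same density $f$, then $Z_i$ has density $\int f(t)f(t+x_1)\cdots f(t+x_N)\,dt$. This is the $k$-deck of $f$ studied in [9], with $k=N+1\ge3$. Hence the $k$-deck determines $f$ among probability densities, up to translation, if the spectrum of $f$ has density greater than $2/k$. There are counterexamples at every density in $(0,2/k]$.

(iii) *Limitations.* Assumption (A1) is sharp as a condition on densities, but it is not necessary for an individual tuple. The results of [2,5,6] cover certain tuples with $D\le2$ and are not contained in ours. We do not claim that the exponent in Theorem 2.4(i) is optimal.

## 3. Proofs

We first represent densities by measures, in the manner of Furstenberg's correspondence principle. Let $\Omega$ be the Gelfand spectrum of the algebra $\mathcal B$ of bounded uniformly continuous functions on $\mathbb R$. It is a compact Hausdorff space containing $\mathbb R$ densely, and we identify $\mathcal B$ with $C(\Omega)$. The maps $x\mapsto-x$ and $x\mapsto x+t$, $t\in\mathbb R$, extend to homeomorphisms of $\Omega$.

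For nonempty $E\subset\mathbb R$, let $\overline E$ denote its closure **in $\Omega$**, and put $r_E=\min(1,\operatorname{dist}(\cdot,E))\in\mathcal B$. Then
$$\overline E=\{x\in\Omega:r_E(x)=0\}. \tag{3.1}$$
Indeed, if $x\notin\overline E$, take a real $F\in C(\Omega)$ with $F=0$ on $E$ and $F(x)=1$. By uniform continuity $F<\frac12$ on some $E^\delta$, so $r_E(x)>0$. The other inclusion is clear. By (3.1), a net of reals converging to a point of $\overline E$ has distance from $E$ tending to 0. In particular, two sets whose closures meet have distance 0.

An *invariant measure* is a translation invariant Radon probability measure $\mu$ on $\Omega$. The extreme ones are *ergodic*, that is, their only invariant $L^2$ functions are the constants.

**Lemma 3.1.** *For nonempty sets $E_j$, the maximum of $\sum_j\mu(\overline{E_j})$ over invariant measures equals $D(E_0,\dots,E_N)$ and is attained by an ergodic measure. For a Borel set $E$ and every invariant $\mu$, $\mu(\overline E)$ is at least the lower density of $E$.*

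**Proof.** For real $F\in\mathcal B$ put $\mathcal M(F)=\lim_L\sup_xL^{-1}\int_x^{x+L}F$. An invariant measure gives $F$ and its moving averages the same integral, so $\int F\,d\mu\le\mathcal M(F)$. A weak\* cluster point of the uniform distributions on suitable intervals of growing length is invariant and gives equality.

Let $F_\delta=\sum_j(1-\operatorname{dist}(\cdot,E_j)/\delta)_+$. For $\delta'<\delta$,
$$(1-\delta'/\delta)\sum_j1_{E_j^{\delta'}}\le F_\delta\le\sum_j1_{E_j^\delta}.$$
Hence $\mathcal M(F_\delta)\downarrow D$, while $\int F_\delta\,d\mu\downarrow\sum_j\mu(\overline{E_j})$ by (3.1). This gives the upper bound $D$. The sets $\{\mu:\int F_\delta\,d\mu\ge D\}$ of invariant measures are nonempty, compact and nested. Their intersection is the set of maximizers. It is a nonempty compact face and so contains an extreme point.

The last assertion follows from $\int(-F_\delta)\,d\mu\le\mathcal M(-F_\delta)$ for a single set. $\square$

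The next lemma is a dynamical form of Kneser's inequality [10]. For countable groups, results of this kind are proved by Björklund and Fish [1, Theorem 1.5]. We include a proof for our setting. Its first paragraph is the classical transform argument; compare Tao [17].

**Lemma 3.2.** *Let $\mu$ be ergodic, let $V,W\subset\Omega$ be Borel sets of positive measure, and let $\emptyset\ne A\subset\mathbb R$. If $(V+a)\cap W=\emptyset$ for all $a\in A$, then $\mu(V)+\mu(W)+\mu(\overline A)\le1$.*

**Proof.** Let $\mathbb G$ be the Bohr compactification of $\mathbb R$, a compact connected abelian group, with Haar measure $\lambda$. For $E,F\subset\mathbb G$ of positive measure,
$$\lambda(1_E*1_F>0)\ge\min(1,\lambda(E)+\lambda(F)). \tag{3.2}$$
To see this, we may shrink the sets and assume that $s=\lambda(E)+\lambda(F)<1$. The continuous function $z\mapsto\lambda(E\cap(F+z))$ takes its mean value $\lambda(E)\lambda(F)$ at some $z$. Replace $(E,F)$ by $(E\cup(F+z),E\cap(F+z))$. This preserves $s$, and the new convolution is bounded by a translate of the old one. Under iteration, $\lambda(F)$ stays positive and tends to 0. At each stage $\lambda(1_E*1_F>0)\ge\lambda(E)$, because the convolution is at most $\lambda(F)$ and has integral $\lambda(E)\lambda(F)$. This proves (3.2).

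Almost periodic functions belong to $\mathcal B$, so the identity of $\mathbb R$ extends to a continuous map $\Omega\to\mathbb G$. By invariance it carries $\mu$ to $\lambda$. Thus $L^2(\lambda)$ is the closed subspace of $L^2(\mu)$ spanned by the exponentials. Translations form a strongly continuous unitary group on $L^2(\mu)$. By ergodicity every eigenfunction is a multiple of an exponential, so there is none in the orthogonal complement of $L^2(\lambda)$.

Let $p,q\in L^2(\lambda)$ be the conditional expectations of $1_V$ and $1_W$. They take values in $[0,1]$, so $\lambda(p>0)\ge\mu(V)$ and $\lambda(q>0)\ge\mu(W)$. By the spectral theorem,
$$\mu((V+t)\cap W)=k(t)+e(t),\qquad k(z)=\int p(y-z)q(y)\,d\lambda(y),$$
where $k\in C(\mathbb G)$ and $e$ is the Fourier transform of an atomless finite complex measure. Wiener's lemma gives $\mathcal M(|e|^2)=0$, so $e=0$ holds $\mu$-almost everywhere. Since $k+e$ vanishes on $A$, and hence on $\overline A$, we obtain $\mu(\overline A)\le\lambda(k=0)$. Finally, $\mu(V)+\mu(W)\le1$ because $A\ne\emptyset$, and (3.2) gives $\lambda(k>0)\ge\mu(V)+\mu(W)$. $\square$

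We now fix an ergodic $\mu$ and write $m(A)=\mu(\overline A)$. A set is *admissible* if it is open, symmetric and contains 0. For admissible sets,
$$m(A+B)\ge\min(1,m(A)+m(B)). \tag{3.3}$$
This is Lemma 3.2 with $V=\overline B$ and $W=\Omega\setminus\overline{A+B}$, and it is trivial if one of these sets is null. Moreover,
$$m(A_1)+\dots+m(A_k)>1\quad\Longrightarrow\quad A_1+\dots+A_k\text{ is dense in }\mathbb R. \tag{3.4}$$
Indeed, suppose that $m(A_k)>0$ and put $A=A_1+\dots+A_{k-1}$. Then $m(A)+m(A_k)>1$ by (3.3). So $\overline A$ meets $\overline{A_k}+\omega$, and $\operatorname{dist}(A,A_k+\omega)=0$, for every real $\omega$.

A *solution* on admissible sets $A_1,\dots,A_k$ is a family of continuous functions $f_j:A_j\to\mathbb C\setminus\{0\}$ such that $f_j(0)=1$ and
$$f_1(\omega_1)\cdots f_k(\omega_k)=1\qquad\text{whenever }\omega_j\in A_j\text{ and }\omega_1+\dots+\omega_k=0 .$$
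The threshold 2 enters through the following lemma.

**Lemma 3.3.** *Let $(f,g,h)$ be a solution on $A,B,C$, and let $m(A)+m(B)+m(C)>2$. Then, for $b\in B$ and $c\in C$, the quotient $g(b)/h(c)$ depends only on $b-c$.*

**Proof.** Suppose that $b_1-c_1=b_2-c_2=t$, but that the quotients $v_k=g(b_k)/h(c_k)$, $k=1,2$, differ. Let $\widehat{\mathbb C}$ be the Riemann sphere. Let $\Gamma$ be the compact set of all $(x,v)\in\Omega\times\widehat{\mathbb C}$ for which some net $(b,c)$ in $B\times C$ satisfies
$$b\to x,\qquad b-c\to t,\qquad g(b)/h(c)\to v. \tag{3.5}$$
Define
$$V=\{x:(x,v_1)\in\Gamma\},\qquad W=\{x:(x,v)\in\Gamma\text{ for some }v\ne v_1\}.$$
These sets are $\sigma$-compact. By (3.1) and the compactness of $\widehat{\mathbb C}$, their union contains $\overline B\cap(\overline C+t)$. By symmetry, $(-V)\cup(-W)$ contains $\overline B\cap(\overline C-t)$. Therefore
$$\mu(V)+\mu(W)+\mu(-V)+\mu(-W)\ge2\,(m(B)+m(C)-1). \tag{3.6}$$
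We bound the left-hand side by means of two observations.

(a) *If $(x,v)\in\Gamma$ and $x+c_k\in\overline A$, then $v=v_k$.* Along the net (3.5) we can choose $a\in A$ with $a+b+c_k\to0$. Then $c'=-a-b\to c_k$ and $b'=-a-c\to b_k$, so eventually $c'\in C$ and $b'\in B$. From
$$f(a)g(b)h(c')=1=f(a)g(b')h(c)$$
we obtain $g(b)/h(c)=g(b')/h(c')\to v_k$.

Thus $W+c_1$ and $V+c_2$ are disjoint from the symmetric set $\overline A$. Each of the four measures in (3.6) is therefore at most $1-m(A)$.

(b) *For every $a\in A$, the sets $V+a$ and $t-W$ are disjoint.* Otherwise there are $(x,v_1),(x',v)\in\Gamma$ with $v\ne v_1$ and $x+a=t-x'$. For $\eta>0$, let $E$ consist of those $b\in B$ for which some $c\in C$ has $|b-c-t|<\eta$ and $g(b)/h(c)$ within spherical distance $\eta$ of $v_1$. Define $E'$ in the same way with $v$.

Then $x\in\overline E$ and $x'\in\overline{E'}$, so $\operatorname{dist}(E+a,t-E')=0$. Choose $b\in E$ and $b'\in E'$ with $|b+b'+a-t|<\eta$, together with corresponding $c,c'$. Both $a_1=-b-c'$ and $a_2=-b'-c$ lie within $2\eta$ of $a$. For small $\eta$ they belong to $A$, and
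$$\frac{g(b')}{h(c')}=\frac{g(b)}{h(c)}\cdot\frac{f(a_1)}{f(a_2)} .$$
Letting $\eta\to0$ gives $v=v_1$, a contradiction.

Statement (b) is equivalent to the disjointness of $W+a$ and $t-V$. Lemma 3.2 now yields
$$\mu(V)+\mu(-W)\le1-m(A),\qquad\mu(W)+\mu(-V)\le1-m(A).$$
If one of the measures vanishes, the corresponding inequality follows from (a) instead. Together with (3.6) we obtain $m(A)+m(B)+m(C)\le2$, contrary to the assumption. $\square$

**Lemma 3.4.** *If $m(A_1)+\dots+m(A_k)>2$, then every solution on $A_1,\dots,A_k$ has the form $f_j(\omega)=e^{z\omega}$, with the same $z\in\mathbb C$ for all $j$.*

**Proof.** Necessarily $k\ge3$.

(i) $k=3$. We use the notation of Lemma 3.3. That lemma allows us to define a continuous function $u$ on $A'=B+C$ by $u(c-b)=h(c)/g(b)$. By (3.4), $A'$ is dense, so $m(A')=1$. With $h^*(c)=1/h(-c)$, the triple $(g,u,h^*)$ is a solution on $B,A',C$.

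A second application of Lemma 3.3 gives a continuous function $w$ on $A'+C=\mathbb R$ such that
$$w(a+c)=u(a)h(c),\qquad a\in A',\ c\in C .$$
Taking $c=0$ shows that $w=u$ on $A'$. By continuity, $w(a+c)=w(a)h(c)$ for all real $a$, and $a=0$ gives $w=h$ on $C$. Hence $w(a+c)=w(a)w(c)$ for all $a$ and all small $c$, and so for all $c$. Thus $w$, and with it $h$, is an exponential. By symmetry so are $f$ and $g$. The triples $(\omega,-\omega,0)$ and $(\omega,0,-\omega)$ with small $\omega$ show that the exponents agree.

(ii) $k\ge4$. Let $A_1,A_2$ have the two smallest values of $m$. The other values sum to more than 1, so $A_3+\dots+A_k$ is dense. Suppose that $\omega_1+\omega_2=\omega_1'+\omega_2'$ with $\omega_j,\omega_j'\in A_j$. There are arbitrarily small $s$ with $-(\omega_1+\omega_2+s)\in A_3+\dots+A_k$. For these,
$$f_1(\omega_1+s)f_2(\omega_2)=f_1(\omega_1'+s)f_2(\omega_2').$$
Hence $f(\omega_1+\omega_2)=f_1(\omega_1)f_2(\omega_2)$ defines a continuous function on $A_1+A_2$ that extends $f_1$ and $f_2$. Now $(f,f_3,\dots,f_k)$ is a solution on $k-1$ sets, whose values of $m$ still sum to more than 2 by (3.3). Induction completes the proof. $\square$

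**Proof of Theorem 2.1.** Let $\widetilde\varphi_j$ be the characteristic function of $Q_j$, and let $U_j=\{\varphi_j\ne0\}$. By Lemma 3.1 we can choose an ergodic $\mu$ with $\sum_jm(U_j)>2$. Any $N$ of these terms sum to more than 1, so $\sum_{l\ne j}U_l$ is dense by (3.4).

The identity $\psi_{\mathbf Q}=\psi_{\mathbf P}$ shows that $\widetilde\varphi_j\ne0$ on $U_j\cap\sum_{l\ne j}U_l$. Hence the admissible set $A_j=\{\varphi_j\widetilde\varphi_j\ne0\}$ is dense in $U_j$, and $m(A_j)=m(U_j)$. The quotients $\widetilde\varphi_j/\varphi_j$ form a solution on $A_0,\dots,A_N$. By Lemma 3.4 they equal $e^{z\omega}$, and Hermitian symmetry gives $z=ic$ with real $c$.

Now let $\omega=-\sum_{l\ne j}\omega_l$ with $\omega_l\in A_l$. Then
$$\varphi_j(\omega)\prod_{l\ne j}\varphi_l(\omega_l)=\widetilde\varphi_j(\omega)\,e^{-ic\omega}\prod_{l\ne j}\varphi_l(\omega_l).$$
Such $\omega$ are dense by (3.4). Therefore $\widetilde\varphi_j(\omega)=e^{ic\omega}\varphi_j(\omega)$ on the whole line. $\square$

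**Proof of Theorem 2.2.** We move a periodic factor under a fixed band-limited envelope, a device used in [9, Theorem 2.4].

Let $b_j$ be an even smooth function, depending only on $\sigma_j$, that is positive on $(-\sigma_j/4,\sigma_j/4)$ and zero elsewhere. Then $\kappa_j=b_j*b_j/\int b_j^2$ is the characteristic function of a Schwartz density $k_j$. It is positive on $(-\sigma_j/2,\sigma_j/2)$ and zero elsewhere. Let $P_j^\theta$ have density
$$\frac{3\,k_j(x)}{5-4\cos(x-\theta)}=k_j(x)\sum_{\nu\in\mathbb Z}2^{-|\nu|}e^{i\nu(\theta-x)} .$$
Its Fourier transform is
$$\varphi_j^\theta(\omega)=\sum_{\nu\in\mathbb Z}2^{-|\nu|}e^{i\nu\theta}\kappa_j(\omega-\nu), \tag{3.7}$$
where at most one term is nonzero. In particular $\varphi_j^\theta(0)=1$, and (i) follows.

Suppose that $\sum_j\omega_j=0$ and $\prod_j\varphi_j^\theta(\omega_j)\ne0$. Then $|\omega_j-\nu_j|<\sigma_j/2$ for integers $\nu_j$, so
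$$\Big|\sum_j\nu_j\Big|<\frac12\sum_j\sigma_j\le1 .$$
Thus $\sum_j\nu_j=0$, and $\theta$ cancels from the product. This proves (ii).

All $\varphi_j^\theta$ agree near 0, so a translation between two of the $P_j^\theta$ must be trivial. Since $\varphi_j^\theta(1)=e^{i\theta}/2$, we obtain (iii). $\square$

**Proof of Theorem 2.3.** We follow the compactness argument of [16]; it applies to both estimators. Almost surely $\widehat\psi_n\to\psi_{\mathbf P}$ pointwise, and we argue on this event. By dominated convergence,
$$\int|\psi_{\widehat{\mathbf P}_n}-\psi_{\mathbf P}|\,K\,d\omega\le2\rho_n(\mathbf P)+\delta_n\to0 .$$
So the integral of any function with smooth, compactly supported Fourier transform under the fitted law of $Z_1$ converges to its true value. Such functions are dense in $C_0(\mathbb R^N)$, and the limit is a probability measure. Hence the fitted laws converge weakly.

Shift $\widehat{\mathbf P}_n$ so that its component with index 0 has median 0. Under the fitted laws,
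$$\Pr(\varepsilon_{1j}>x)\le2\Pr(Y_{1j}>x),\qquad\Pr(\varepsilon_{1j}<-x)\le2\Pr(Y_{1j}<-x).$$
Thus the fitted error distributions are tight, and so are those of $X_1=Y_{11}-\varepsilon_{11}$. Every subsequential limit $\mathbf Q$ satisfies $\psi_{\mathbf Q}=\psi_{\mathbf P}$. It is a common shift of $\mathbf P$ by Theorem 2.1, and the assertion follows. $\square$

For Theorem 2.4 we need a stability estimate.

**Lemma 3.5.** *Let $\sum_j\tau_j>2$. Let $\mathbf P^{(n)}\in\mathcal P$, and let $\mathbf Q^{(n)}$ be any tuples with $|\psi_{\mathbf Q^{(n)}}-\psi_{\mathbf P^{(n)}}|\le e_n$ on $[-n,n]^N$. Suppose that $e_n>0$, $1\le T_n\le n/2$ and $T_n^{2\beta+1}e_n\to0$. Then, after a suitable common shift of each $\mathbf Q^{(n)}$, the characteristic functions of the components satisfy*
$$\max_j\sup_{|\omega|\le T_n}\big|\widetilde\varphi_j^{(n)}(\omega)-\varphi_j^{(n)}(\omega)\big|=O(T_n^{2\beta+1}e_n).$$

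**Proof.** We suppress $n$; all $O$-symbols refer to $n\to\infty$. Put $h_j=\widetilde\varphi_j/\varphi_j$ on $G_j$. Call $(\omega_0,\dots,\omega_N)$ a *configuration* if $\omega_j\in G_j$ and $\sum_j\omega_j=0$. For configurations with entries in $[-n,n]$, (A2) gives
$$\Big|\prod_jh_j(\omega_j)-1\Big|\le\gamma^{-N-1}e\prod_j(1+|\omega_j|)^\beta . \tag{3.8}$$
All frequencies used below have modulus at most $T+O(1)$. Fix any ergodic $\mu$. By Lemma 3.1, $m(G_j)\ge\tau_j$, so Lemma 3.4 applies to $G_0,\dots,G_N$.

*Step 1: completing a frequency.* For a nonempty index set $J$, put $A_J=\sum_{l\in J}G_l$ and $\alpha_J=\min(1,\sum_{l\in J}\tau_l)$. By Lemma 3.1 and (3.3), $D(A_J)\ge\alpha_J$. Since $A_J$ is regular, passing to $A_J^\delta$ changes its density in long intervals by at most a constant times $\delta$. So for each $\eta>0$ there are arbitrarily long intervals $I$ and compact sets $\Lambda$ with
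$$\Lambda\subset A_J\cap I,\qquad|\Lambda|\ge(\alpha_J-\eta)|I| . \tag{3.9}$$
By compactness, the points of $\Lambda$ are sums of points from fixed compact subsets of the $G_l$, $l\in J$.

Let $p\ne j$ with $\tau_p>0$, and let $J$ consist of the other indices. Then $\tau_p+\alpha_J>1$. For suitable $\eta$ and $I$, the set $\Lambda$ therefore meets every translate of $G_p$. We conclude:

$(*)$ Every $\omega_j\in\mathbb R$ can be completed to a tuple with sum zero in which $\omega_p\in G_p$ and the remaining $\omega_l$ lie in fixed compact subsets of the $G_l$.

At least three of the $\tau_l$ are positive. In particular, each point of each $G_j$ occurs in a configuration, and $h_j$ does not vanish there for large $n$.

*Step 2: the origin.* This is the usual local stability argument for Cauchy's equation. Choose $a>0$ with $[-a,a]\subset\bigcap_jG_j$. For large $n$, (3.8) shows that $h_j$ has no zeros in $[-a,a]$. Let $l_j$ be its continuous logarithm there, with $l_j(0)=0$. The configurations in $[-a,a]^{N+1}$ form a convex set, so $\sum_jl_j(\omega_j)=O(e)$ uniformly on it.

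Configurations with two nonzero entries give $l_j(\omega)+l_k(-\omega)=O(e)$ for $j\ne k$. There are at least three indices, so $l_j=l_0+O(e)$ and $l_0(-\omega)=-l_0(\omega)+O(e)$. By Hermitian symmetry, $\operatorname{Re}l_0=O(e)$. Configurations with three nonzero entries give
$$l_0(s)+l_0(t)=l_0(s+t)+O(e),\qquad s,t\ge0,\ s+t\le a .$$
Choose the common shift so that $l_0(a)$ is real, and hence $O(e)$. Let $R$ and $R'$ be the maxima of $|l_0|$ on $[0,a]$ and $[0,a/2]$. Taking $s=t$ gives $R'\le R/2+O(e)$, and taking $s+t=a$ gives $R\le R'+O(e)$. Thus $h_j=1+O(e)$ uniformly on $[-a,a]$.

*Step 3: compact sets.* Call a point $\omega\in G_j$ *stable* for the index $j$ if $h_j(\omega+s)/h_j(\omega)=1+O(e)$ uniformly for $s$ in some fixed neighbourhood of 0. Add $s$ to one entry of a configuration and subtract it from another. By (3.8), either all entries of the configuration are stable or none is.

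Any entry can be moved slightly while a second is kept fixed, because a third can compensate. Hence both the stable and the unstable points form open subsets of $G_j$. Define $f_j(\omega)=1$ at stable points and $f_j(\omega)=\exp(\omega)$ at unstable points. This is a solution, and it equals 1 near the origin by Step 2. Lemma 3.4 shows that it equals 1 everywhere. So all points are stable.

Let $H$ be the multiplicative group of complex sequences that are eventually nonzero, with eventually equal sequences identified, modulo the subgroup of sequences $1+O(e_n)$. By stability, the class $[h_j(\omega)]\in H$ is locally constant in $\omega$. By (3.8), the product of these classes over any configuration is the identity.

For each homomorphism $\chi$ from $H$ to the unit circle, the functions $\chi([h_j(\cdot)])$ thus form a solution equal to 1 near the origin. By Lemma 3.4 they equal 1 everywhere. Such homomorphisms separate the points of an abelian group, so $h_j(\omega)=1+O(e)$ for each $\omega\in G_j$. By stability, this holds uniformly on compact subsets of $G_j$.

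*Step 4: high frequencies.* Let $\tau_p,\tau_q$ be the two smallest among the positive $\tau_l$, and let $J$ consist of the other indices. Either $\alpha_J=1$, or $\alpha_J=\sum_{l\in J}\tau_l\ge\max(\tau_p,\tau_q)$. In both cases
$$2\alpha_J+\tau_q>2,\qquad2\alpha_J+\tau_p>2 .$$
Choose $L$ such that every interval of length $L/2$ meets $G_p$. Then fix $\Lambda$ as in (3.9), with $\eta$ small and $I$ long.

Let $\omega,\omega'\in G_p$ with $|\omega-\omega'|\le L$. The sets $-\omega-\Lambda$ and $-\omega'-\Lambda$ lie in an interval $I'$ of length $|I|+L$. Their measures and that of $G_q\cap I'$ sum to at least
$$(2\alpha_J+\tau_q-3\eta)|I|>2|I'| .$$
So the three sets have a common point $v$. If $|\omega|\le T+O(1)$, then (3.8) and Step 3 show that $h_p(\omega)h_q(v)$ and $h_p(\omega')h_q(v)$ both equal $1+O(T^{2\beta}e)$. Hence, uniformly in such pairs,
$$h_p(\omega)/h_p(\omega')=1+O(T^{2\beta}e).$$
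Every such $\omega$ can be reached from 0 in $O(T)$ steps of length at most $L$ within $G_p$. Therefore $h_p(\omega)=1+O(T^{2\beta+1}e)$ uniformly for $\omega\in G_p$ with $|\omega|\le T+O(1)$. The same argument applies to $h_q$.

Finally, let $j$ be any index and $|\omega_j|\le T$. Interchanging $p$ and $q$ if necessary, we may assume $j\ne p$. Complete $\omega_j$ as in $(*)$ and divide the inequality $|\psi_{\mathbf Q}-\psi_{\mathbf P}|\le e$ by $\prod_{l\ne j}|\varphi_l(\omega_l)|$. This gives
$$\widetilde\varphi_j(\omega_j)\prod_{l\ne j}h_l(\omega_l)=\varphi_j(\omega_j)+O(T^\beta e).$$
The product equals $1+O(T^{2\beta+1}e)$, and $|\widetilde\varphi_j|\le1$. The assertion follows. $\square$

**Proof of Theorem 2.4.** (i) In the maximum norm, $\psi_{\mathbf P}$ has Lipschitz constant at most $2NM$. By Markov's inequality, that of $\widehat\psi_n$ is at most $n$ with probability at least $1-2NM/n$. Apply Hoeffding's inequality on a grid of mesh $n^{-2}$, which has $O(n^{3N})$ points. We find that
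$$\sup_{[-n,n]^N}|\widehat\psi_n-\psi_{\mathbf P}|\le n^{-1/2}\log n$$
with probability tending to 1, uniformly on $\mathcal P$. On this event, $|\psi_{\widetilde{\mathbf P}_n}-\psi_{\mathbf P}|\le e_n:=3n^{-1/2}\log n$ on $[-n,n]^N$.

It therefore suffices to prove $\Delta(\mathbf Q^{(n)},\mathbf P^{(n)})=o(n^{-r})$ for all deterministic sequences as in Lemma 3.5 with this $e_n$. Take $T=n^{1/(4\beta+4)}$. After a shift, the lemma gives
$$\sup_{|\omega|\le T}|\widetilde\varphi_j(\omega)-\varphi_j(\omega)|=O(T^{-1}\log n).$$

Let $\xi$ have a Schwartz density and a characteristic function supported in $[-1,1]$, and let $R_T$ be the law of $\xi/T$. By Fourier inversion, the masses that $P_j*R_T$ and $Q_j*R_T$ give to any subinterval of $[-T,T]$ differ by at most
$$O(T^{-1}\log n)\int_{-T}^T\min(T,1/|\omega|)\,d\omega=O(T^{-1}\log^2n).$$
The first measure has mass $O(1/T)$ outside $[-T,T]$, so the second has mass $O(T^{-1}\log^2n)$ there. Their distribution functions thus differ uniformly by $O(T^{-1}\log^2n)$.

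Since $\xi$ has all moments, convolution with $R_T$ moves any distribution by $O(T^{-1+\eta})$ in Lévy distance, for each $\eta>0$. Hence $\Delta(\mathbf Q^{(n)},\mathbf P^{(n)})=O(T^{-1+\eta})$, which proves (i).

(ii) Choose $\sigma_j\in(\tau_j,1)$ with $\sum_j\sigma_j\le2$, and take $k_j,\kappa_j$ from the proof of Theorem 2.2. Let $Q_j^\theta$ put mass $2\pi k_j(x)$ at each $x\in\theta+2\pi\mathbb Z$. By Poisson summation, its characteristic function is (3.7) without the factors $2^{-|\nu|}$. As before, $\mathbf Q^0$ and $\mathbf Q^{2\pi/3}$ give the same distribution of the observations, while
$$3c:=\Delta(\mathbf Q^0,\mathbf Q^{2\pi/3})>0 .$$

For $\theta\in\{0,2\pi/3\}$ and $0<\eta\le\frac12$, put $Q_j^{\theta,\eta}=(1-\eta)Q_j^\theta+\eta\,\mathcal N(0,1)$. Each value of its characteristic function has the form $\zeta s+t$, where $\zeta^3=1$, $t>0$ and $s=(1-\eta)\sum_\nu\kappa_j(\omega-\nu)$. Such a number is nonzero and has modulus at least $\sqrt3\,s/2$. On $G_j$, $s$ is bounded away from zero. So for suitable $\gamma$ and $M$, both tuples belong to $\mathcal P$ for all $\eta$ and $\beta$.

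For small $\eta$ their distance $\Delta$ exceeds $2c$. The total variation distance between the corresponding laws of the sample is at most $2n(N+1)\eta$. The two probabilities that an estimator has loss greater than $c$ therefore sum to at least $1-2n(N+1)\eta$. Letting $\eta\to0$ completes the proof. $\square$
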